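# Capacity-Free Sample Complexity for Multi-play Bandits with Divisible Plays and Linear-Programming Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies multi-play bandits in which $N$ divisible plays are assigned to $K$ arms and then served by an unknown network of shared capacities. The mean reward is the value of a linear program, and only its total is observed, with additive $\sigma$-sub-Gaussian noise. Li, Xie and Lian (2025) showed that the capacity of an isolated arm can be learned from a number of samples that does not grow with that capacity. We prove a capacity-free bound for whole networks. If the program has an integer constraint matrix, an $\varepsilon$-optimal allocation can be found with probability $1-\delta$ from $\mathrm{poly}\cdot(1+\sigma^2/\varepsilon^2)\log(1/\delta)$ samples. The polynomial involves only $K$ and a known bound on the encoding length of the matrix. It does not involve $N$ or the capacities, utilities, costs and routing fractions, which may be arbitrary unknown reals. The matrix may be unknown too. We also show that one curved piece in the utility can force $\Omega(\log\log N)$ samples, even without noise. Our guarantees concern samples only: the algorithm is not computationally efficient.

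**Keywords:** multi-play bandits, shareable capacities, sample complexity, zeroth-order optimization

## 1. Introduction

In a multi-play bandit with shareable arms, arm $k$ serves up to $m_k$ plays and earns a mean utility $\mu_k$ for each (Wang et al., 2022). Under additive noise, Li et al. (2025) give upper and lower bounds of order $(\sigma^2/\mu_k^2)\log(1/\delta)$ on the number of samples needed to learn $m_k$. Neither $m_k$ nor the number of plays $N$ appears, not even through the $\log N$ of a binary search.

Their method relies on the shape of one arm's reward. It has two linear pieces, which can be reached by underloading and by overloading the arm. Serving systems are usually more complicated. Requests are split among servers, servers share links, and one request may use several resources. The reward then has exponentially many pieces, and the learner does not know where any of them is active. General convex optimization methods still apply, but their cost grows with the range of the reward, and hence with the capacities.

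We ask whether capacity-free learning survives in such systems. The main obstacle is extrapolation. A noisy slope measured on a small region is useless far away, while halving a large region until it is small takes about $\log N$ steps.

### 1.1. Contributions

**A capacity-free upper bound.** For divisible plays, Theorem 5 bounds the sample complexity of every concave piecewise-linear utility in terms of two structural parameters, its rank and its height. The learner needs upper bounds on both. For linear programs with an integer matrix, the bound is polynomial in $K$ and the encoding length of the matrix (Corollary 6). No bound on the range, the Lipschitz constant or an optimality gap is assumed. This is a counterpart, for noisy function values, of Tardos's strongly polynomial bound for combinatorial linear programs.

**Limits of the phenomenon.** The factor $(\sigma^2/\varepsilon^2)\log(1/\delta)$ is necessary. Moreover, having few unknown parameters does not suffice for capacity-free learning: one arm with one unknown capacity and one curved piece can require $\Omega(\log\log N)$ noiseless samples (Theorem 3).

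**A method for skipping scales.** The algorithm uses the pieces it has measured to list the possible shapes of level sets at all scales. It searches this list for a scale at which the prediction breaks down. There it necessarily measures a linearly independent piece, which can happen only a bounded number of times.

## 2. Related Work

**Shareable arms.** Multi-play bandits go back to Anantharam et al. (1987). Wang et al. (2022) introduced unknown capacities. Their noise scales with the load, and their sample complexity grows as $m_k^2$. Li et al. (2025) treat additive noise and scarce capacity, and theirs is the closest work to ours. Xie et al. (2025) add priorities among plays. In these models the reward is a sum over arms, and feedback is finer than the total reward.

**Convex optimization from values.** On a general convex body, Obozov et al. (2026) use $\widetilde O(K^{2+1/\sqrt2}G^2/\varepsilon^2)$ samples, where $G^2$ bounds the second moment of the observations. Carpentier et al. (2026) treat one dimension and functions with values in $[0,1]$. In our setting the range and $G$ grow with the capacities. Geometric methods reduce this dependence to a logarithm of the range (Nemirovski and Yudin, 1983; Protasov, 1996). The logarithm is necessary for general convex functions (Nemirovski and Yudin, 1983). We remove it for linear-programming utilities, at the price of a much larger polynomial.

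**Strongly polynomial bounds.** Tardos (1986) solves explicitly given linear programs in a number of operations independent of the objective and the right-hand side. Jiang (2021) and Dadush et al. (2022) obtain related bounds from exact separation oracles, under integrality or conditioning assumptions. From this literature we take the principle that each approximate solution should increase a dimension. The guarantees themselves do not transfer, because our oracle is noisy and the slopes and the optimizer are arbitrary reals.

**Borrowed tools.** We use the transform of Forster (2002) as Hopkins et al. (2020) do for point location and Diakonikolas et al. (2021) do for learning halfspaces. Har-Peled et al. (2019) search a finite set for a convex minimum using exact oracles. Our last step is a version of the pyramid construction of Nemirovski and Yudin (1983).

## 3. Model and Problem Formulation

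There are $K$ arms and $N>0$ divisible plays. The action space is

$$X=\Big\{a\in\mathbb R_{\ge0}^K:\ \sum_k a_k\le N\Big\}.$$

In time slot $t$ the learner chooses $a_t\in X$ and observes the single number $U(a_t)+\xi_t$. Given the past and $a_t$, the noise $\xi_t$ is centered and $\sigma$-sub-Gaussian, with $\sigma$ known.

An algorithm is *$(\varepsilon,\delta)$-correct* if its output $\hat a\in X$ satisfies $U(\hat a)\ge\max_XU-\varepsilon$ with probability at least $1-\delta$. Its sample complexity is the largest number of time slots it uses. Computation with real numbers is free.

Our main example is a *capacity network*,

$$U(a)=\max\{\mu^\top y:\ Ay\le m+Ba,\ y\ge0\}-c^\top a. \tag{1}$$

Here $A$ is an $r\times s$ matrix describing the topology. The capacities $m$, utilities $\mu$, routing matrix $B$ and movement costs $c$ are real. We assume that the program is feasible and bounded for every $a\in X$. Maximum flows, multicommodity flows and servers with integer resource requirements all have this form with $A$ integer. So does the utility $\sum_k(\mu_k\min\{a_k,m_k\}-ca_k)$ of Li et al. (2025).

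**Definition 1** *Let $p,L\ge1$ be integers. A utility has* rank $p$ *and* height $L$ *if, on $X$,*

$$U=\min_{w\in\mathcal W}\sum_{i=1}^pw_ie_i,$$

*where $e_1,\dots,e_p$ are real affine functions, $\emptyset\ne\mathcal W\subset\mathbb Q^p$, and every entry of every $w$ is a ratio of integers of absolute value at most $2^L$.*

The learner knows $p$ and $L$, which need not be minimal. It knows neither $\mathcal W$ nor the $e_i$. Any minimum of $p$ real affine functions has rank $p$ and height $1$.

**Proposition 2** *If $A$ has integer entries of absolute value at most $\Delta\ge1$, then (1) has rank $rs+1$ and height $\lceil r\log_2(2r\Delta)\rceil$.*

## 4. Sample Complexity Lower Bounds

**Theorem 3** *Let $K=1$.*

*(a) Let $N=2$, and let the noise be $\mathcal N(0,\sigma^2)$. An algorithm that is $(\varepsilon,\delta)$-correct for both utilities $5\varepsilon(\min\{a,m\}-a/2)$, $m\in\{1,2\}$, needs at least $\frac{2\sigma^2}{25\varepsilon^2}\log\frac1{4\delta}$ time slots.*

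*(b) For every integer $J\ge2$ there are $N\le64^J$ and a known family of $J$ concave $1$-Lipschitz utilities with the following properties. Each consists of one hyperbolic arc and two linear pieces, and is determined by its capacity. Even when $\sigma=0$, a $(1,1/2)$-correct algorithm for the family needs at least $\log_3(J/2)=\Omega(\log\log N)$ time slots.*

**Remark 4** Part (a) is the two-point argument of Li et al. (2025, Theorem 2). Part (b) shows that piecewise linearity cannot be replaced by a bound on the number of parameters.

## 5. Algorithm and Sample Complexity Upper Bound

### 5.1. Main result

**Theorem 5** *Let $n=K+p+L$, $\varepsilon>0$ and $0<\delta\le1/2$. In the model of Section 3, there is an algorithm that is $(\varepsilon,\delta)$-correct for all utilities of rank $p$ and height $L$ and uses at most*

$$n^{O(1)}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\log\frac1\delta$$

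*time slots. If the observations instead have arbitrary errors of size at most $\varepsilon/Z$, for a suitable $Z=(K+1)^{O(1)}$, then $n^{O(1)}\log(1/\delta)$ time slots suffice. All implied constants are absolute.*

**Corollary 6** *(a) For capacity networks with integer $A$ and known bounds $r,s,\Delta$, the sample complexity is at most $\mathrm{poly}(K,r,s,\log2\Delta)(1+\sigma^2/\varepsilon^2)\log(1/\delta)$, uniformly in $N$ and the unknown $A,B,m,\mu,c$.*

*(b) For arbitrary real $A$, the same holds with the polynomial replaced by $(K+2^{r+s})^{O(1)}$.*

**Remark 7** For the utility of Li et al. (2025), with integer $N$ and integer capacities, divisibility is not needed. That utility is affine on the intersection of $X$ with each unit lattice cube, and this intersection has integer vertices. A fractional allocation can therefore be evaluated as a convex combination of $K+1$ integer allocations.

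### 5.2. Notation

Write $f=-U=\max_{w\in\mathcal W}\ell_w$, where $\ell_w=-\sum_iw_ie_i$, and let $v=\min_Xf$. We may assume $K\ge2$ by adding a dummy arm. For now, every evaluation of $f$ has an arbitrary error of size at most $1$. Averaging and rescaling will reduce the theorem to this case.

A number is *moderate* if it is at most $2^{n^{O(1)}}$. Binary search in a list of moderate length takes $n^{O(1)}$ steps.

An *estimate* is a known affine function $\hat\ell$ that approximates some $\ell_w$. We call $w$ its *label*. Labels are hidden from the learner and appear only in the analysis.

Suppose $w\in\mathcal W$ lies in the span of some labels. By Cramer's rule, it is a combination of at most $p$ of them whose coefficients are ratios of determinants. These determinants have order at most $p$ and entries as in Definition 1. Let $\mathcal C$ be the set of all such ratios, and let $\Gamma=p\max_{\alpha\in\mathcal C}|\alpha|$. The set $\mathcal C$ is known, and both $|\mathcal C|$ and $\Gamma$ are moderate.

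For a set $S$ of estimates, let $\mathcal L(S)$ consist of all combinations of at most $p$ members of $S$ with coefficients in $\mathcal C$, including the empty combination. If every member of $S$ has error at most $\nu(x)$ at $x$, then every $w\in\mathcal W$ in the span of their labels has a *candidate* $\tilde\ell_w\in\mathcal L(S)$ with

$$|\tilde\ell_w(x)-\ell_w(x)|\le\Gamma\nu(x). \tag{2}$$

The candidate does not depend on $x$.

Let $\gamma=2^{-\kappa n}$, where $\kappa$ is a sufficiently large absolute constant. Define

$$\begin{gathered}
M=2K\,2^{(2L+2)p}+1,\qquad D=K^2+K+1,\qquad \Lambda=2(D+1)^3M^2/\gamma,\\
\Lambda'=2+3200D^2\Lambda,\qquad \Phi=2^{12}\Gamma\Lambda+8\Lambda',\qquad \eta=4\Lambda/\Phi,\\
W_0=(K+1)^K/\gamma,\qquad W_1=256^KW_0,\qquad \rho=1/(K^{2K}W_1),\\
W_2=K!\,(2K/\rho)^K,\qquad W_3=3W_0W_2.
\end{gathered}$$

Let $T$ be the least integer with

$$(8/7)^T>K!\,W_3^K+256^KW_1. \tag{3}$$

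These constants are moderate, $T=n^{O(1)}$, and $\eta\le\Gamma\eta\le1/4$.

### 5.3. Two exploration routines

For a convex body $E\subset\mathbb R^d$ with centroid $z$, let $E^\circ=z+(E-z)/(d+1)$. The first routine measures one piece on all of $E$.

**Lemma 8** *Let $d\le D$. Let $\varphi$ be a maximum of at most $M$ affine functions that can be evaluated on $E$ with error at most $\nu$. A routine* PROBE$(E)$ *draws $x$ uniformly from $E^\circ$, makes $d+1$ evaluations and returns an affine function $\hat\ell$. With probability at least $1-\gamma$, some piece $\ell$ of $\varphi$ satisfies $\ell(x)=\varphi(x)$ and $\sup_E|\hat\ell-\ell|\le\Lambda\nu$.*

The proof of Lemma 10 names one further exceptional event for a probe, also of conditional probability at most $\gamma$. A run is *clean* if no exceptional event occurs. **Lemmas 9–13 concern clean runs.**

The second routine searches a finite set, however widely its points are spread.

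**Lemma 9** *Let $Y\subset\mathbb R^{D-1}$ be finite and nonempty. Let $\varphi$ be a maximum of at most $M$ affine functions that can be evaluated on $\operatorname{conv}Y$ with error at most $1$. A routine* SEARCH$(Y,u)$ *makes $O(D^2\log(2|Y|))$ evaluations. It either returns $y\in\operatorname{conv}Y$ with $\varphi(y)\le u+\Lambda'$, or correctly reports that $\varphi>u$ on $Y$.*

### 5.4. Locating the optimum relative to a base value

Fix a base value $b\in\mathbb R$, and put

$$F=\max\{f-b,\Phi\},\qquad F^*=\min_XF=\max\{v-b,\Phi\}.$$

This subsection determines $F^*$ up to a constant factor. For a finite set $S$ of affine functions, let $g_S=\max\{\Phi,\max_{\ell\in S}(\ell-b)\}$, with $g_\emptyset=\Phi$. Write $[g\le h]=\{x\in X:g(x)\le h\}$, and let $V(g,h)$ be the volume of this set.

A set $S$ of estimates is *reliable* if each member has error at most $\eta g_S(x)$ at every $x\in X$. Unions of reliable sets are reliable. A reliable set satisfies $g_S\le F+\eta g_S$, and hence $g_S\le\frac43F$.

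The routine CUT$(S,Q,h)$ takes a convex body $Q\subset X$ and repeats the following step at most $T$ times. If $\min_Qg_S>h/2$, it stops. Otherwise it applies PROBE to $f$ on $Q\cap[g_S\le h]$ and adds the resulting estimate to $S$. Let $S'$ be the final set, and let $E_t$ be the set $Q\cap[g_S\le h]$ after $t$ additions.

**Lemma 10** *(a) If* CUT *makes all $T$ additions, then*

$$\operatorname{vol}E_T\le\max\{W_0V(F,2h),\ (7/8)^T\operatorname{vol}E_0\}.$$

*(b) If $Q=X$, every added estimate has error at most $4\Lambda\max\{1,g_{S'}(x)/h\}$ on $X$. If moreover the initial set is reliable, so is $S'$.*

Given a reliable set $S_0$, define the family of *predictions*

$$\mathcal G=\{g_{S_0\cup\tilde S}:\ \tilde S\subset\mathcal L(S_0),\ |\tilde S|\le2T\}.$$

We test all predictions at once by searching for a large cross-polytope in a level set of $F$. For a point $z$ and a symmetric positive definite matrix $H$ with columns $H_i$, let $P(z,H)=\operatorname{conv}\{z\pm H_i\}$. Its volume is $2^K\det H/K!$. Let $\mathbb B$ be the Euclidean unit ball, and fix a $(\rho/2)$-net $\mathcal N$ of $K\mathbb B$ of moderate size.

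**Algorithm 1: TEST$(h)$, for $h\ge\Phi$**

1. For each $G\in\mathcal G$ with $V(G,4h)>0$, choose $z_G$ and a symmetric positive definite $H_G$ with
$$z_G+H_G\mathbb B\subset[G\le4h]\subset z_G+KH_G\mathbb B.$$
List all pairs $(z_G+H_Gq,\ \rho H_G/2)$, $q\in\mathcal N$, whose cross-polytope lies in $X$. Sort the combined list by decreasing determinant.
2. Let $\varphi(z,H)=\max_{i,\pm}F(z\pm H_i)$. Apply SEARCH to the list with $u=h/8$. If the list is empty or no point is returned, **fail**. Otherwise use binary search to find $j$ such that SEARCH returns a point $(z,H)$ on the first $j$ pairs and returns none on the first $j-1$.
3. Let $Q=X\cap(z+H[-W_3,W_3]^K)$ and $S=\text{CUT}(\emptyset,Q,h)$. If $[g_S\le h]\subset Q$, **succeed** and return $S$. Otherwise **fail**.

Call $h$ *predicted* if some $G\in\mathcal G$ satisfies $G\le2F$ and $0<V(G,4h)\le W_1V(F,h/8)$.

**Lemma 11** *(a) If* TEST$(h)$ *succeeds, then $F^*\le h/4$ and $V(g_S,h)\le W_0V(F,2h)$. The set $S$ is reliable, and its errors on $[g_S\le h]$ are at most $\Lambda$.*

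*(b) If $h$ is predicted, then* TEST$(h)$ *succeeds.*

The number of dyadic levels $h$ is unbounded, so we cannot afford a binary search over all of them. We keep only the levels at which a comparison between predictions changes. For $G,G'\in\mathcal G$, consider the statement

$$\Pi(G,G',h):\qquad \min_XG'\le h/64\quad\text{and}\quad V(G,h)\le W_1V(G',h).$$

It can be decided without samples.

**Algorithm 2: LOCATE$(b)$**

1. Evaluate $f$ at the vertices of $X$, and use the readings to choose $J$ with $2^J\Phi\ge8\max_XF$. The *levels* are $\Phi,2\Phi,\dots,2^J\Phi$. Set $S_0=\emptyset$.
2. Run $p+1$ phases, each as follows.
   - Form $\mathcal G$ from $S_0$. Let $\mathcal H$ contain the lowest and highest levels, and every pair of levels $h,2h$ at which some $\Pi(G,G',\cdot)$ has different truth values.
   - By binary search, find consecutive $h_0<h_1$ in $\mathcal H$ such that TEST$(h_0)$ fails and TEST$(h_1)$ succeeds. Let $S$ be the returned set.
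   - Put $S_1=S_0\cup S$ and $S_2=\text{CUT}(S_1,X,h_0/16)$. Use $S_2$ as $S_0$ in the next phase.
3. Let $h$ be the smallest $h_1$ over all phases, and let $S$ be the set returned by that test. Return $h$, $S'=\text{CUT}(S,X,h/1024)$ and $E=[g_{S'}\le h]$.

All binary searches maintain two endpoints with different outcomes, so they need no monotonicity.

**Lemma 12** LOCATE$(b)$ *makes $n^{O(1)}$ evaluations, and its output satisfies:*

*(i) $4F^*\le h<256F^*$;*

*(ii) $[f\le b+h/2]\subset E$ and $\operatorname{vol}E\le W_0V(f,b+2h)$;*

*(iii) $S'$ is reliable, $|S'|\le2T$, and its errors on $E$ are at most $2^{12}\Lambda$;*

*(iv) $\min_Xg_{S'}>h/2048$.*

### 5.5. Finding the base value

A second rank argument finds a base value within a moderate distance of $v$. A call of LOCATE is *far* if it returns $h\ge2^{12}\Phi$. By Lemma 12(i), a far call has $v>b$, and every call with $v-b\ge2^{10}\Phi$ is far.

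**Algorithm 3: LOCALIZE**

1. Apply PROBE to $f$ on $X$ to obtain $\hat\ell$. Set $b_{\rm low}=\min_X\hat\ell-\Lambda-2^{10}\Phi$, $S_{\rm out}=\emptyset$ and $X'=X$.
2. Run at most $p+1$ phases, each as follows.
   - List $b_{\rm low}$, $+\infty$, and all values above $b_{\rm low}$ of the form $\min_{X'}\max_{\ell\in\tilde S}\ell$, where $\tilde S\subset\mathcal L(S_{\rm out})$ and $1\le|\tilde S|\le2T$.
   - By binary search, find consecutive $b<b'$ in this list such that LOCATE$(b)$ is far and LOCATE$(b')$ is not. Treat $+\infty$ as not far.
   - With the output of the call at $b$, add $S'$ to $S_{\rm out}$ and replace $X'$ by $X'\cap E$.
   - If $b'<\infty$, call LOCATE$(b'-2^{11}\Phi)$. If it gives $h\in[2^{12}\Phi,2^{20}\Phi]$, stop and return its set $E$.

**Lemma 13** LOCALIZE *makes $n^{O(1)}$ evaluations. It returns a convex body $E\subset X$ with $[f\le v+1]\subset E$ and $\operatorname{vol}E\le W_4V(f,v+1)$, where $W_4=W_0(2^{21}\Phi)^K$.*

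The remaining volume ratio is moderate and independent of the capacities, so a classical method can finish.

**Lemma 14** *Given such a body, $K^{O(1)}\log W_4$ further evaluations find $x\in X$ with $f(x)\le v+Z$, where $Z=K^{O(1)}$.*

## 6. Conclusion

With divisible plays and additive noise, capacity-free learning extends from one arm to every linear-programming utility, even under total-reward feedback. The sample complexity is polynomial when the constraint matrix is integer with polynomial encoding length. We have not optimized the degree of this polynomial, and we prove no regret bound. Two questions remain open: whether arbitrary real matrices admit a polynomial bound, and whether the exponentially long lists can be replaced by an efficient computation.

## Appendix A. Technical Proofs

### A.1. Model and Lower Bound Proofs

**Proof** (Proposition 2)

By duality, the maximum in (1) equals the minimum of $z^\top(m+Ba)$ over the vertices of $\{z\ge0:A^\top z\ge\mu\}$. This polyhedron does not depend on $a$. A vertex solves $r$ independent tight constraints, so it equals $R\mu$ for a rational matrix $R$. By Cramer's rule, the entries of $R$ are ratios of integers of absolute value at most $(r\Delta)^r$. The corresponding piece of $U$ is

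$$\sum_{i,j}R_{ij}\,\mu_j(m+Ba)_i-c^\top a.$$

Take the $rs$ functions $\mu_j(m+Ba)_i$ and the function $-c^\top a$ as the $e_i$. ■

**Proof** (Theorem 3)

(a) An $\varepsilon$-optimal point is within $2/5$ of $m$, so it identifies $m$. The two utilities differ by at most $5\varepsilon$. After $q$ time slots, the KL divergence between the two histories is therefore at most $25q\varepsilon^2/(2\sigma^2)$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives $2\delta\ge\frac12\exp(-25q\varepsilon^2/(2\sigma^2))$. Rearranging proves the claim.

(b) Let $R=16^J$. For $t\in\{4,4^2,\dots,4^J\}$ and $1\le y\le4^J$, define

$$f_t(y)=y+\begin{cases}R/y,&y\le t/2,\\ 4R(t-y)/t^2,&t/2\le y\le t,\\ 0,&y\ge t.\end{cases}$$

The middle piece is tangent to the first, and $f_t$ is convex and $R$-Lipschitz. Its slope is at most $-3$ to the left of $t$ and equals $1$ to the right. Thus every $1$-optimal point is within $1$ of $t$.

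Set $N=R(4^J-1)$ and $U_t(a)=1+R-f_t(1+a/R)$. This utility is concave and $1$-Lipschitz, with capacity $R(t-1)$.

The intervals $(t/2,t)$ are disjoint, so at each allocation the family takes at most three values. A deterministic algorithm with $q$ queries has at most $3^q$ possible outputs, and each is $1$-optimal for at most one $t$. For uniform $t$, its success probability is at most $3^q/J$. Averaging extends this bound to randomized algorithms. Hence $3^q\ge J/2$. ■

### A.2. Geometric Facts

We use the following known results.

- **(G1)** A closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume (Grünbaum, 1960).
- **(G2)** A convex body in $\mathbb R^K$ contains an ellipsoid, centered at its centroid, whose $K$-fold dilation contains the body (Kannan et al., 1995).
- **(G3)** For any finite set of nonzero vectors in $\mathbb R^D$, some subspace of dimension $k\ge1$ contains at least a $k/D$ fraction of them and carries an inner product with the following property. After normalization to unit length, the vectors in the subspace have second-moment matrix $I/k$. This follows by applying the generalized Forster theorem to a minimal nonzero subspace containing such a fraction (Hopkins et al., 2020; Diakonikolas et al., 2021, Section 2).
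- **(G4)** The volume of the horizontal section of a polytope in $\mathbb R^{K+1}$ is a polynomial of degree at most $K$ between consecutive vertex heights.
- **(G5)** A finite multiset in $\mathbb R^K$ has a centerpoint: every closed halfspace containing that point contains at least a $1/(K+1)$ fraction of the multiset.

We record three consequences. First, for a convex body $E\subset\mathbb R^d$,

$$\text{a closed halfspace meeting }E^\circ\text{ contains at least }\tfrac18\text{ of the volume of }E. \tag{4}$$

Indeed, put $\tau=1/(d+1)$. Every point of $E^\circ$ is the centroid of $(1-\tau)E+\tau y\subset E$ for some $y\in E$. Now apply (G1), using $(1-\tau)^d/e\ge e^{-2}>1/8$.

Next, let $g\ge0$ be convex and continuous on $X$, with $g(x_0)\le h/2$ for some $x_0\in X$ and $h>0$. For $h'\ge h$, the contraction toward $x_0$ with ratio $\theta=h/(2h')$ maps $[g\le h']$ into $[g\le h]$. Therefore

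$$0<V(g,h')\le(2h'/h)^KV(g,h). \tag{5}$$

Finally, an affine function $\psi$ satisfies $\theta\psi(x)=\psi(x_0+\theta(x-x_0))-(1-\theta)\psi(x_0)$. Taking $h'=\max\{h,g(x)\}$ gives, under the same assumptions,

$$|\psi|\le\Lambda\text{ on }[g\le h]\quad\Longrightarrow\quad|\psi(x)|\le4\Lambda\max\{1,g(x)/h\}\text{ on }X. \tag{6}$$

If $g\ge\Phi$ and $h\ge\Phi$, the last bound is at most $\eta g(x)$.

### A.3. Exploration Routine Proofs

**Proof** (Lemma 8)

Let $y_0,\dots,y_d$ span a simplex of maximum volume in $E$, and put $\theta=\gamma/(M^2(D+1)^2)$. The routine evaluates $\varphi$ at the points $x+\theta(y_i-x)$ and returns the affine interpolant.

Let $\psi$ be a nonconstant difference of two pieces, with oscillation $\omega$ on $E$. Its oscillation on $E^\circ$ is $\omega/(d+1)$. The body $E^\circ$ contains the two cones joining any section $\{\psi=\text{const}\}$ to a maximizer and a minimizer of $\psi$. Hence the density of $\psi(x)$ is at most $d(d+1)/\omega$, and

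$$\mathbb P(|\psi(x)|\le\theta\omega)\le2\theta d(d+1).$$

There are at most $M^2/2$ pairs of pieces. With probability at least $1-\gamma$, no difference changes sign on $x+\theta(E-x)$. A piece $\ell$ that is active at $x$ is then active at every evaluated point.

By maximality of the simplex, points of $E$ have barycentric coordinates $\beta_i\in[-1,1]$ with respect to the $y_i$. With respect to the evaluated points, $y\in E$ has coordinates $(1-1/\theta)\beta_i(x)+\beta_i(y)/\theta$. These have absolute value at most $2/\theta$. The interpolation error is thus at most $2(d+1)\nu/\theta\le\Lambda\nu$. ■

**Proof** (Lemma 9)

Assume $u=0$, and put $r=1/(20D)$. We describe a round that either returns a point, or deletes at least a $1/(4D)$ fraction of the remaining points, all with $\varphi>0$. Then $\lceil4D\log(2|Y|)\rceil$ rounds suffice.

*Choosing where to probe.* Lift each remaining $y$ to $(y,1)$ and apply (G3). Work in the resulting subspace, with its inner product. Let $\hat z$ be a uniformly random normalized lift in that subspace, and let $\bar z=\mathbb E\hat z$. For $|q|\le1$,

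$$\bar z+q/k=\mathbb E[(1+\langle\hat z,q\rangle)\hat z]$$

lies in the cone generated by the lifts. Let $\lambda(z)$ denote the last of the original coordinates, and let $\bar\lambda=\lambda(\bar z)>0$. Since $\lambda\ge0$ on the cone, we have $\bar\lambda/2\le\lambda\le2\bar\lambda$ on the ball of radius $r$ about $\bar z$.

Every point of this ball has the form $z=\lambda(z)(y,1)$ with $y\in\operatorname{conv}Y$. The function $z\mapsto\lambda(z)\varphi(y)$ is a maximum of at most $M$ linear functionals, and it can be evaluated there with error at most $2\bar\lambda$. Apply PROBE to it on the ball. We obtain a point $z=\lambda(z)(y,1)$ and an estimated gradient $\hat\alpha$ of a piece $\langle\alpha,\cdot\rangle$ active at $z$, with

$$|\hat\alpha-\alpha|\le2\Lambda\bar\lambda/r.$$

Evaluate $\varphi(y)$. If the reading is at most $\Lambda'-1$, return $y$.

*Deleting points.* Otherwise $\varphi(y)>\Lambda'-2=8\Lambda/r^2$, so $\langle\alpha,z\rangle>4\Lambda\bar\lambda/r^2$. Since $|z|\le2$, this yields $|\hat\alpha-\alpha|\le r|\alpha|$. Delete the points of the subspace for which $\langle\hat\alpha,\hat z\rangle>2r|\hat\alpha|$. Each of them satisfies

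$$\langle\alpha,\hat z\rangle>2r(1-r)|\alpha|-r|\alpha|\ge0,$$

and therefore has $\varphi>0$.

To count them, let $\zeta=\langle\alpha,\hat z\rangle/|\alpha|\in[-1,1]$. Since $\langle\alpha,z\rangle>0$ and $|z-\bar z|\le r$, we have $\mathbb E\zeta\ge-r$. Also $\mathbb E|\zeta|\ge\mathbb E\zeta^2=1/k$. Consequently,

$$\mathbb P(\zeta>4r)\ge\mathbb E\zeta_+-4r\ge\frac{1/k-r}{2}-4r\ge\frac1{4k}.$$

If $\zeta>4r$, then $\langle\hat\alpha,\hat z\rangle>3r|\alpha|\ge2r|\hat\alpha|$, so the point is deleted. The deleted fraction is at least $(k/D)/(4k)=1/(4D)$. ■

**Proof** (Lemma 10)

Whenever a probe is made, $h\ge2\Phi$ and the current set $E_t$ has positive volume.

(a) Suppose $\operatorname{vol}E_t>W_0V(F,2h)$. Since $\operatorname{vol}E_t^\circ=(K+1)^{-K}\operatorname{vol}E_t$, the probe point $x$ lies in $[F\le2h]$ with probability at most $\gamma$. This is the second exceptional event.

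Outside the exceptional events, $f(x)-b>2h$, so $\hat\ell(x)-b>2h-\Lambda>h$. All points with $\hat\ell\ge\hat\ell(x)$ are then removed. By (4), $\operatorname{vol}E_{t+1}\le\frac78\operatorname{vol}E_t$. The sets $E_t$ decrease, and (a) follows.

(b) Apply (6) to the error of each new estimate, with $g$ the function $g_S$ at the time of the probe. Then use $\Phi\le g\le g_{S'}$. ■

### A.4. Sample Complexity Upper Bound Proof

**Proof** (Lemma 11)

The function $\varphi$ in Step 2 has at most $M$ pieces. On the convex hull of the list, it can be evaluated with error at most $1$ through $2K$ evaluations of $f$ in $X$. Thus Lemma 9 applies.

Suppose Step 2 returns $(z,H)$, and let $P=P(z,H)$. Then $F\le h/8+\Lambda'\le h/4$ on $P$. Every listed pair with $\varphi\le h/8$ has index at least $j$. By concavity of $\log\det$, the volume of $P$ is at least that of the $j$-th cross-polytope. It is therefore at least that of every listed cross-polytope contained in $[F\le h/8]$.

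By induction over the steps of CUT, we have $P\subset E_t$ and $g_S\le h/4+\Lambda\le h/2$ on $P$. So CUT makes all $T$ additions. Moreover,

$$\operatorname{vol}E_0\le K!\,W_3^K\operatorname{vol}P\le K!\,W_3^KV(F,2h).$$

Lemma 10(a) and (3) give

$$\operatorname{vol}E_T\le W_0V(F,2h). \tag{7}$$

(a) On success, $[g_S\le h]=E_T$. This set lies in every probed set, so all errors on it are at most $\Lambda$. Reliability follows from (6), and the volume bound is (7). The bound $F^*\le h/4$ follows from the bound on $P$.

(b) Let $G$ witness that $h$ is predicted, and put $C=[F\le h/8]\subset[G\le4h]$. Use coordinates in which $z_G=0$ and $H_G=I$. Then $C\subset K\mathbb B$ and $\operatorname{vol}C\ge\operatorname{vol}\mathbb B/W_1$.

The inner ellipsoid of $C$ from (G2) has semiaxes at most $K$. If its shortest semiaxis is $s$, then $\operatorname{vol}C\le K^{2K-1}s\operatorname{vol}\mathbb B$. Hence $s\ge\rho$. It follows that $C$ contains a ball of radius $\rho/2$ centered on $\mathcal N$, and so a listed cross-polytope of volume $\rho^K/K!$. In these coordinates $V(G,4h)\le(2K)^K$. Step 2 therefore returns a pair with

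$$\operatorname{vol}P\ge V(G,4h)/W_2\ge V(F,2h)/W_2.$$

By (7), $\operatorname{vol}E_T\le W_0W_2\operatorname{vol}P$.

Let $z+Hq\in E_T$. The convex hull of this point and the points $z\pm H_l$, $l\ne i$, lies in $E_T$ and has volume $|q_i|\operatorname{vol}P/2$. Thus $|q_i|\le2W_0W_2<W_3$ for every $i$. The convex set $[g_S\le h]$ contains $z$ and misses the boundary of the box $z+H[-W_3,W_3]^K$. It therefore lies in $Q$, and the test succeeds. ■

**Proof** (Lemma 12)

*Step 1: the searches are well defined and short.* TEST fails at the lowest level, by Lemma 11(a) and $F^*\ge\Phi$. The highest level is predicted by $g_{S_0}$, since both volumes in the definition equal $\operatorname{vol}X$. So TEST succeeds there.

Always $|S_0|\le2T(p+1)$. Hence $\mathcal L(S_0)$, $\mathcal G$ and the lists in TEST have moderate size. The epigraph over $X$ of each $G\in\mathcal G$ has a moderate number of vertices. By (G4), each function $V(G,\cdot)-W_1V(G',\cdot)$ consists of a moderate number of polynomial pieces of degree at most $K$. Each statement $\Pi(G,G',\cdot)$ thus changes truth value a moderate number of times. Consequently $|\mathcal H|$ is moderate, whatever $J$ is, and the number of evaluations is $n^{O(1)}$.

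For consecutive $h_0<h_1$ in $\mathcal H$, either $h_0=h_1/2$ or all statements have the same truth values at $h_0$ and $h_1$. In both cases,

$$\Pi(G,G',h_1)\text{ and }\Pi(G,G',h_1/2)\quad\Longrightarrow\quad\Pi(G,G',h_0). \tag{8}$$

*Step 2: a phase with $h_1\ge256F^*$ enlarges the span of the labels.* Suppose instead that all labels of $S_2$ lie in the span of those of $S_0$. The sets $S_1$ and $S_2$ are reliable by Lemmas 10 and 11. Write $g_i=g_{S_i}$.

For $i=1,2$, replace each estimate in $S_i\setminus S_0$ by the candidate of its label. This produces a prediction $G_i\in\mathcal G$. By (2), $|G_i-g_i|\le\eta g_i+\Gamma\eta g_0\le g_i/2$. Therefore

$$\tfrac12g_i\le G_i\le\tfrac32g_i\le2F. \tag{9}$$

In particular, $\min G_i\le h_1/128$. Using (5), (9) and Lemma 11(a), we obtain

$$\begin{aligned}
V(G_1,h_1)&\le4^KV(G_1,h_1/2)\le4^KV(g_1,h_1)\le4^KW_0V(F,2h_1)\\
&\le4^KW_0V(G_2,4h_1)\le64^KW_0V(G_2,h_1/2).
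\end{aligned}$$

So $\Pi(G_1,G_2,\cdot)$ holds at $h_1$ and at $h_1/2$. By (8),

$$\min G_2\le h_0/64,\qquad V(G_1,h_0)\le W_1V(G_2,h_0). \tag{10}$$

Now consider the call CUT$(S_1,X,h_0/16)$. By (9) and (10), $\min g_2\le h_0/32$, so it made all $T$ additions. Its first and last sets satisfy

$$\operatorname{vol}E_0=V(g_1,h_0/16)\le V(G_1,h_0)\le W_1V(G_2,4h_0),$$

$$0<V(G_2,4h_0)\le256^KV(G_2,h_0/32)\le256^K\operatorname{vol}E_T.$$

With (3), these inequalities rule out $\operatorname{vol}E_T\le(7/8)^T\operatorname{vol}E_0$. Lemma 10(a) then gives $\operatorname{vol}E_T\le W_0V(F,h_0/8)$. Hence

$$0<V(G_2,4h_0)\le W_1V(F,h_0/8).$$

Thus $h_0$ is predicted. This contradicts the failure of TEST$(h_0)$.

*Step 3: the output.* Labels lie in $\mathbb Q^p$, so one of the $p+1$ phases does not enlarge their span. That phase has $h_1<256F^*$. Together with Lemma 11(a), this proves (i).

Property (iii) follows from Lemmas 10(b) and 11(a). Property (ii) follows from $g_S\le g_{S'}\le\frac43F$, the bound $h\ge4\Phi$ and Lemma 11(a).

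For (iv), suppose $\min g_{S'}\le h/2048$. Then the last call of CUT made all $T$ additions, and $\operatorname{vol}E_T>0$. By (i), $V(F,h/512)=0$. Lemma 10(a) and (5) give

$$(8/7)^T\operatorname{vol}E_T\le V(g_S,h)\le W_0V(F,2h)\le W_0V(g_{S'},4h)\le8192^KW_0\operatorname{vol}E_T.$$

This contradicts (3). ■

**Proof** (Lemma 13)

Every piece is at most $f$, so $b_{\rm low}\le v-2^{10}\Phi$. The call at $b_{\rm low}$ is therefore far, and each binary search is well defined. The lists have moderate length, which gives the bound on the number of evaluations.

By Lemma 12, $X'$ always contains every minimizer of $f$, and all estimates in $S_{\rm out}$ have error at most $2^{12}\Lambda$ on $X'$. By (2), candidates have error at most $\Phi$ on $X'$.

Consider a phase in which all labels of $S'$ lie in the span of the previously stored labels. The call at $b$ is far, so Lemma 12(iv) gives $g_{S'}>2\Phi$ on $X$. Thus $g_{S'}=\max_{\hat\ell\in S'}\hat\ell-b$. By reliability, the maximum of the corresponding true pieces is at least $b+(1-\eta)g_{S'}>b+\Phi$ on $X$. This maximum is also at most $f$.

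Let $\beta$ be the minimum of the maximum of their candidates, taken over the set $X'$ at the start of the phase. The preceding bounds give

$$b<\beta\le v+\Phi.$$

The value $\beta$ belongs to the list, so $b'\le v+\Phi$. The call at $b'$ is not far, so $v-b'<2^{10}\Phi$. Hence

$$2^{10}\Phi\le v-(b'-2^{11}\Phi)\le2^{12}\Phi.$$

By Lemma 12(i), the stopping condition holds. Every other phase enlarges the span, so the algorithm stops within $p+1$ phases.

Let $b''$ be the base value of the call that causes the stop. This call is far, so $b''<v\le b''+h/4$. Lemma 12(ii) gives $[f\le v+1]\subset E$ and

$$\operatorname{vol}E\le W_0V(f,v+2h)\le W_0(2h)^KV(f,v+1).$$

The last step contracts toward a minimizer. Finally, $2h\le2^{21}\Phi$. ■

**Proof** (Lemma 14)

We describe one cut. By (G2), choose coordinates in which the current body $E$ has centroid $0$ and $\mathbb B\subset E\subset K\mathbb B$. Put

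$$\tau=\frac1{K+1},\qquad\alpha=\frac{\tau}{2K^{3/2}},\qquad r_0=\frac{\tau}{2\sqrt K}.$$

Evaluate the vertices of $P(0,\tau I/2)$, and take the one with the largest reading as the first *apex*. Given an apex $y$, choose an orthonormal basis $q_1,\dots,q_{K-1}$ of $y^\perp$. Evaluate the *base points* $(1-\alpha^2)y\pm\alpha|y|q_i$. If some reading exceeds that of $y$ by at least $3$, make that point the apex and repeat. Otherwise stop.

Each move multiplies $|y|^2$ by $1-\alpha^2+\alpha^4\le1-\alpha^2/2$. After any move, $f(y)$ exceeds the maximum of $f$ on the initial cross-polytope, which contains $r_0\mathbb B$. So $r_0\le|y|\le\tau/2$ throughout, and there are at most $2\alpha^{-2}\log K$ moves. At the end, $f\le f(y)+5$ on the convex hull of the base points.

Let $\hat y=y/|y|$, and take $x\in E$ with $\langle x,\hat y\rangle\ge\tau$. Write $x-y=t\hat y+\sum_it_iq_i$. Then $\tau/2\le t\le K$ and $\sum_i|t_i|\le K^{3/2}$. Put $s=t/(\alpha^2|y|)$. Since $\sum_i|t_i|/s\le\alpha|y|$, the point

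$$x'=y-(x-y)/s=(1-\alpha^2)y-\sum_i(t_i/s)q_i$$

lies in the hull of the base points. As $y=(x+sx')/(1+s)$, convexity gives

$$f(y)\le f(x)+5s\le f(x)+5K/(\alpha^2r_0).$$

Replace $E$ by $E\cap\{x:\langle x,\hat y\rangle\le\tau\}$. Since $\tau\hat y\in E^\circ$, (4) shows that at least $1/8$ of the volume is removed.

After $\lceil8\log W_4\rceil+1$ cuts, some point of $[f\le v+1]$ has been removed. The final apex of that cut has value at most $v+1+5K/(\alpha^2r_0)$. Return the apex with the smallest reading over all cuts. This proves the claim with $Z=3+5K/(\alpha^2r_0)$. ■

**Proof** (Theorem 5)

One run consists of LOCALIZE followed by the routine of Lemma 14. A clean run makes at most $q=(n+\log(1/\gamma))^{O(1)}$ evaluations, with an exponent independent of $\kappa$. If a run exceeds this budget or reaches an undefined instruction, stop it and output $0$.

Each probe has at most two exceptional events, each of conditional probability at most $\gamma$. For a sufficiently large absolute constant $\kappa$, we have $2q\gamma\le1/(8(K+1))$. Thus, under errors of size at most $1$, a run returns a $Z$-optimal point except with probability at most $1/(8(K+1))$.

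Apply the run to $(Z/\varepsilon)f$, which has the same rank and height. This handles arbitrary errors of size at most $\varepsilon/Z$. For sub-Gaussian noise, implement each evaluation by averaging

$$1+\Big\lceil\frac{2\sigma^2Z^2}{\varepsilon^2}\log\big(16(K+1)q\big)\Big\rceil$$

observations. The probability that any average has error above $\varepsilon/Z$ is at most $1/(8(K+1))$. Until that happens, the run coincides with one whose errors are clipped at $\varepsilon/Z$. In either noise model, a run therefore fails with conditional probability at most $1/(4(K+1))$.

Let $j=\lceil3\log(1/\delta)\rceil$. Perform $(K+1)j$ runs and return a centerpoint of their outputs. The probability that at least $j$ runs fail is at most

$$\binom{(K+1)j}{j}\big(4(K+1)\big)^{-j}\le(e/4)^j\le\delta.$$

The $\varepsilon$-optimal points form a compact convex set. If the centerpoint lies outside this set, some closed halfspace contains the centerpoint and misses the set. By (G5), at least $j$ runs have then failed. So the algorithm is $(\varepsilon,\delta)$-correct. Multiplying the numbers of runs, evaluations per run and observations per evaluation gives the stated bounds. ■

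**Proof** (Corollary 6)

Part (a) combines Proposition 2 with Theorem 5. For (b), the dual polyhedron has at most $2^{r+s}$ vertices. So $U$ is a minimum of at most $2^{r+s}$ real affine functions, and Theorem 5 applies with $p=2^{r+s}$ and $L=1$. ■
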